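\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\OA}{\mathrm{OA}}
\newcommand{\eps}{\varepsilon}

\title{Row-column factorial designs with prescribed columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $m\times n$ \emph{row-column factorial design} $q^k$ is an array in which all $q$-ary vectors of length $k$ occur equally often. It has \emph{strength} $t$ if every row and every column is an orthogonal array of strength $t$. Rahim and Cavenagh (2021) settled the existence problem for strength $1$.

We show that the columns can be prescribed. Let $A$ be any set of $m$ vectors which pairwise differ in at least $\sqrt m\exp(C\sqrt{\ln m})$ positions, where $C$ depends only on $q$. For $q=2$, suppose also that any two of them agree in at least that many positions or in none. Then, whenever $q^k$ divides $mn$, there is a design in which every column is an isometric copy of $A$ and every row has strength $\lfloor k/4\rfloor$.

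Consequently, for fixed $q$ and $\eps>0$, for $t\in\{2,3\}$ and for large $k$, every orthogonal array within a factor $2-\eps$ of Rao's bound is a column of a design of strength $t$, with any number of columns allowed by divisibility. Together with a recent theorem of Young on partial Hadamard matrices, this gives an exact criterion for two levels. For $t\in\{2,3\}$ and all large $k$, a binary design of strength $t$ exists if and only if $2^k$ divides $mn$ and both an $\OA(m,k,2,t)$ and an $\OA(n,k,2,t)$ exist. The Hadamard conjecture is not assumed.
\end{abstract}

\noindent{\bf Keywords}: Row-column factorial design, orthogonal array, large set, Hadamard matrix, tiling of the Hamming space.

\section{Introduction}

Write $[q]=\{0,1,\dots,q-1\}$, with addition modulo $q$. Suppose that three two-level settings of a kiln are to be tested, using four kilns on each of eight days. Table~\ref{tab:ex} gives a schedule, with kilns as rows and days as columns.

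\begin{table}[h]
\centering
\begin{tabular}{cccccccc}
000&001&010&011&100&101&110&111\\
011&010&001&000&111&110&101&100\\
101&100&111&110&001&000&011&010\\
110&111&100&101&010&011&000&001
\end{tabular}
\caption{An array of type $I_3(4,8,2,2)$.}\label{tab:ex}
\end{table}

On each day, and in each kiln, any two settings are seen equally often in all four combinations. So no main effect or two-factor interaction is confounded with days or kilns. Moreover, every day uses the same plan $\{000,011,101,110\}$, up to relabelling of levels. With twelve days there is no schedule with this balance that uses all eight vectors equally often, although there is no difficulty in filling any single row or column \cite[Lemma 12]{RC2}.

Formally, an \emph{orthogonal array} $\OA(m,k,q,t)$ of \emph{strength} $t$ is a multiset of $m$ vectors from $[q]^k$ which shows each element of $[q]^t$ equally often in any $t$ positions. An $m\times n$ \emph{row-column factorial design} $q^k$ is an $m\times n$ array containing each vector of $[q]^k$ exactly $mn/q^k$ times. It is of \emph{type} $I_k(m,n,q,t)$ if all its rows and columns are orthogonal arrays of strength $t$. Following \cite{RC2}, we call the parameters \emph{admissible} if $q^k\mid mn$ and both an $\OA(m,k,q,t)$ and an $\OA(n,k,q,t)$ exist. Admissibility is clearly necessary. For strength $1$, Rahim and Cavenagh, extending work of Godolphin \cite{God}, showed that it is very nearly sufficient.

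\begin{theorem}[\cite{RC1}]\label{thm:RC}
Let $m\le n$. An array of type $I_k(m,n,q,1)$ exists for all admissible parameters, except when $k=q=m=2$ and $n\equiv2\pmod4$, or when $k=2$ and $q=m=n=6$.
\end{theorem}

The same authors studied higher strengths in \cite{RC2}. They settled strength $2$ when $q$ is a prime power and $m$ and $n$ are powers of $q$, and binary strength $3$ when $m$ and $n$ are powers of $2$. For binary strength $2$ they also settled $m\le20$. They treated $m\equiv4\pmod 8$ under a strengthening of the Hadamard conjecture, and $m=2^ab$ for a range of $k$ given a Hadamard matrix of order $4b$. They note that the Hadamard conjecture stands in the way of a full analogue of Theorem~\ref{thm:RC}. One can still ask whether the existence of the orthogonal arrays is the \emph{only} obstacle. To answer this, one has to build a design from an orthogonal array about which nothing is known except its parameters.

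Even the columns present a difficulty. When $mn=q^k$, they partition $[q]^k$ into orthogonal arrays, forming a \emph{large set}. The standard way to extend an orthogonal array to a large set is by translation. This works if some set of positions carries a full factorial design of size $m$ (see \cite[Lemma 2.1]{CNS}), and \cite[Theorem 3]{RC2} similarly requires a linear image of the array to be a full factorial design. For an arbitrary array no such structure is given. Gruslys \cite{Gru} proved that any set of binary vectors whose size is a power of $2$ tiles a cube by isometric copies, once sufficiently many constant positions are appended. Here we cannot append any, since a constant position destroys even strength $1$.

An \emph{isometry} permutes the positions and then permutes the symbols in each position separately. A \emph{copy} of a multiset of vectors is its image under an isometry; copies of an orthogonal array have the same strength. A set $A\subseteq[q]^k$ is \emph{$d$-separated} if any two of its vectors differ in at least $d$ positions and, when $q=2$, agree either in at least $d$ positions or in none. Our main result needs no structure beyond separation.

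\begin{theorem}\label{thm:main}
Let $q\ge2$ have least prime divisor $p_0$, and let $0<\eps<1/2$. There is a constant $C=C(q,\eps)$ with the following property. Let $A\subseteq[q]^k$ be a $d$-separated set of $m\ge2$ vectors, where
\[
d\ge\sqrt m\,\exp\bigl(C\sqrt{\ln m}\bigr).
\]
If $q^k\mid mn$, then there is an $m\times n$ row-column factorial design $q^k$ in which every column is a copy of $A$ and every row has strength $\lfloor(1-1/p_0-\eps)k\rfloor$.
\end{theorem}

In particular, if $m\mid q^k$, then $[q]^k$ can be partitioned into copies of such a set $A$.

Rao's bound \cite[Theorem 2.1]{HSS} says that an $\OA(m,k,q,t)$ has $m\ge R_t(k)$, where
\[
R_2(k)=1+k(q-1),\qquad R_3(k)=qR_2(k-1).
\]
Arrays close to this bound are automatically well separated, which gives the following.

\begin{theorem}\label{thm:rao}
Let $q\ge2$, $t\in\{2,3\}$ and $0<\eps<1$. Let $k$ be sufficiently large in terms of $q$ and $\eps$, and let $m\le(2-\eps)R_t(k)$. Then an array of type $I_k(m,n,q,t)$ exists if and only if $q^k\mid mn$ and an $\OA(m,k,q,t)$ exists. In that case all columns may be taken to be copies of any given $\OA(m,k,q,t)$.
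\end{theorem}

For example, when $m$ is large and $2^{m-1}\mid mn$, an array of type $I_{m-1}(m,n,2,2)$ exists exactly when there is a Hadamard matrix of order $m$. The necessity of the Hadamard matrix was observed in \cite[Lemma 3]{RC2}. For two levels we can remove the restriction on $m$ from the existence criterion.

\begin{theorem}\label{thm:binary}
There is a constant $k_0$ such that, for $k\ge k_0$ and $t\in\{2,3\}$, an array of type $I_k(m,n,2,t)$ exists if and only if its parameters are admissible.
\end{theorem}

The twelve-day example shows that some lower bound on $k$ is needed. Our constants are very large, and we do not determine the small exceptions. Theorem~\ref{thm:binary} uses a result from a recent preprint of Young \cite{You}; Theorems~\ref{thm:main} and~\ref{thm:rao} do not.

In the proofs, the linear functions of \cite{RC1,RC2} are replaced by a larger class, which we call sharp functions, and translations are replaced by general isometries. Our basic operation on these functions comes from Krotov and Potapov \cite{KP}, who showed that the Vasil'ev--Sch\"onheim construction with a quadratic function produces propelinear perfect codes. We iterate this operation, and show that the resulting functions can take prescribed values on a well separated set.

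Section~2 introduces sharp functions and builds designs from them. Section~3 expresses products of linear forms in terms of sharp functions, and Section~4 proves Theorem~\ref{thm:main}. Theorems~\ref{thm:rao} and~\ref{thm:binary} are proved in Section~5. In Section~6 we show that the row strength in Theorem~\ref{thm:main} is asymptotically best possible for prime $q$. We also show, for $q=2$, that separation cannot be dropped and that the last assertion of Theorem~\ref{thm:rao} fails when $\eps=0$.

\section{Recursive constructions}

Let $p$ be a prime dividing $q$, and let $B$ be a set of positions. A function $g:[q]^B\to\F_p$ is \emph{sharp} if there is a family $K$ of isometries of $[q]^B$ such that:
\begin{enumerate}
\item[(i)] for all $x,y\in[q]^B$, exactly one $\kappa\in K$ satisfies $\kappa(x)=y$;
\item[(ii)] for each $\kappa\in K$, the difference $g(\kappa(x))-g(x)$ is a constant, called the \emph{shift} of $\kappa$.
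\end{enumerate}
We also regard $g$ as a function of longer vectors, by ignoring the positions outside $B$. Any function $c_0+\sum c_ix_i\bmod p$ is sharp, with $K$ the set of translations. A \emph{copy} of $g$ is a function $g\circ\tau$, where $\tau:[q]^{B'}\to[q]^B$ is an isometry and $|B'|=|B|$. Conjugating $K$ by $\tau$ shows that copies of sharp functions are sharp.

The first lemma turns sharp functions into designs. Its rows are obtained by rearranging entries within columns, an idea used for four rows in \cite[Lemma 14]{RC2}.

\begin{lemma}\label{lem:design}
Let $p_1,\dots,p_a$ be primes dividing $q$, not necessarily distinct, and let $\Gamma=\F_{p_1}\times\dots\times\F_{p_a}$. Let $g_s:[q]^{B_s}\to\F_{p_s}$ be sharp functions on disjoint sets of positions with union $B$, and put $g=(g_1,\dots,g_a)$. Suppose that:
\begin{enumerate}
\item[(a)] $A$ is a multiset of $m$ vectors from $[q]^k$ on which $g$ takes each value in $\Gamma$ equally often;
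\item[(b)] $\phi:[q]^{k-|B|}\to\Gamma$ is a surjective homomorphism whose kernel has strength $t$.
\end{enumerate}
Then for every multiple $n$ of $q^k/|\Gamma|$ there is an $m\times n$ row-column factorial design $q^k$ whose columns are copies of $A$ and whose rows have strength $t$.
\end{lemma}

\begin{proof}
Write vectors as $x=(x',x'')$, where $x'$ is the part in $B$. Let $H$ consist of the isometries $(\kappa_1,\dots,\kappa_a)$ of $[q]^B$ in which each $\kappa_s$ belongs to the family for $g_s$ and has shift $0$. Exactly one member of $H$ maps $x'$ to $y'$ if $g(x')=g(y')$, and none does otherwise.

Put $\lambda=m/|\Gamma|$. List $A$ as $x_{i,\gamma}$, with $i\in[\lambda]$ and $\gamma\in\Gamma$, so that $g(x_{i,\gamma})=\gamma$. Index the rows by $(i,\beta)\in[\lambda]\times\Gamma$ and the columns by $(h,v)\in H\times[q]^{k-|B|}$. In the corresponding cell place
\[
\bigl(h(x'_{i,\gamma}),\ x''_{i,\gamma}+v\bigr),\qquad\text{where }\gamma=\beta+\phi(v).
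\]
Each column is then a copy of $A$.

Consider a vector $y$, and put $\gamma=g(y')$. It occurs in row $(i,\beta)$ exactly once if $\phi(y''-x''_{i,\gamma})=\gamma-\beta$, and otherwise not at all. For each $i$ exactly one $\beta$ satisfies this equation. So every vector occurs $\lambda$ times in the array, and there are $\lambda q^k/m=q^k/|\Gamma|$ columns. In a fixed row, each $y'\in[q]^B$ occurs together with precisely the vectors $y''$ in one coset of $\ker\phi$. Hence the row has strength $t$. Larger $n$ are obtained by repeating the array.
\end{proof}

A \emph{bundle} is a sequence $(g_i:i\in\F_p)$ of copies of one sharp function, on disjoint sets of positions. Its \emph{sum} and its \emph{moment} are
\[
D=\sum_{i\in\F_p}g_i,\qquad Y=\sum_{i\in\F_p}i\,g_i.
\]
Note that the moment does not involve $g_0$. When each member of each bundle is a single entry of the vector, the next lemma is essentially \cite[Theorem 1]{KP}, and the cyclic shifts in its proof are theirs.

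\begin{lemma}\label{lem:quad}
Take $r$ bundles on disjoint sets of positions, with sums $D_1,\dots,D_r$ and moments $Y_1,\dots,Y_r$. For every polynomial $Q$ of degree at most $2$ over $\F_p$, the function
\[
G=Q(D_1,\dots,D_r)+Y_1+\dots+Y_r
\]
is sharp on the union of these positions.
\end{lemma}

\begin{proof}
After applying an isometry, we may assume that bundle $s$ consists of a single function $g_s$, with family $K_s$, evaluated at subvectors $x_{s,i}$ for $i\in\F_p$. For $e\in\F_p^r$ write
\[
Q(z+e)=Q(z)+\beta_0(e)+\sum_{s=1}^r\beta_s(e)z_s.
\]
For each choice of isometries $\kappa_{s,i}\in K_s$, with shifts $c_{s,i}$, put $e_s=\sum_ic_{s,i}$ and define an isometry $x\mapsto y$ by
\begin{equation}\label{eq:iso}
y_{s,i}=\kappa_{s,i}\bigl(x_{s,\,i+\beta_s(e)}\bigr).
\end{equation}
Then
\[
D_s(y)=D_s(x)+e_s,\qquad Y_s(y)=Y_s(x)-\beta_s(e)D_s(x)+\sum_i i\,c_{s,i}.
\]
Thus $G(y)-G(x)=\beta_0(e)+\sum_{s,i}i\,c_{s,i}$, which gives (ii).

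For (i), fix $x$ and $y$. Any choice mapping $x$ to $y$ must have $e_s=D_s(y)-D_s(x)$. With this $e$, equation \eqref{eq:iso} determines every $\kappa_{s,i}$ uniquely. The shifts of these isometries are $g_s(y_{s,i})-g_s(x_{s,i+\beta_s(e)})$, and their sum over $i$ is indeed $e_s$. So exactly one choice maps $x$ to $y$.
\end{proof}

\begin{example}
Let $q=2$, and take the bundles $(x_0,x_1)$ and $(x_2,x_3)$. Then
\[
G=(x_0+x_1)(x_2+x_3)+x_1+x_3
\]
is sharp. Changing $x_0$ adds $x_2+x_3$ to $G$, and interchanging $x_2$ and $x_3$ cancels this.
\end{example}

\section{Packets and products}

Throughout this section and the next, $A\subseteq[q]^k$ is a $d$-separated set of $m\ge2$ vectors. For $q=2$, let $\bar x$ denote the complement of $x$, and form $A^*$ by deleting one vector from each complementary pair in $A$. For $q\ge3$, let $A^*=A$.

We use Hoeffding's inequality \cite{Hoe} in the following form. The number of successes in $h$ independent trials, or in $h$ draws without replacement, is at least $z$ below its mean with probability at most $\exp(-2z^2/h)$.

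A \emph{cell} now means a set of $q$ positions, and its \emph{cell sum} is the sum of the entries in those positions. A \emph{packet} is a collection of disjoint cells such that, for each prime $p\mid q$, no two vectors of $A^*$ have the same list of cell sums modulo $p$.

\begin{lemma}\label{lem:packets}
Let $T$ be a positive integer with $d\ge36qT\ln(2qTm^2)$. After replacing $A$ by a copy, there are $T$ disjoint nonempty packets, all of the same size.
\end{lemma}

\begin{proof}
We first find $\lfloor k/q\rfloor$ disjoint cells such that, for all distinct $x,y\in A^*$ and all primes $p\mid q$, the cell sums of $x$ and $y$ differ modulo $p$ in at least $d/(12q)$ cells. Put $h=\lceil d/(2q)\rceil$.

\textbf{Case I:} $q\ge3$. Choose the cells arbitrarily, and permute the symbols in each position independently and uniformly at random. At least $h$ cells contain a position in which $x$ and $y$ differ. The difference in such a position is uniform on the nonzero elements of $[q]$. It therefore lies in a given class modulo $p$ with probability at most $(q/p)/(q-1)\le2/3$. So these cells distinguish $x$ from $y$ independently, each with probability at least $1/3$.

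\textbf{Case II:} $q=2$. Ignore one position if $k$ is odd, and pair up the remaining $k'$ positions uniformly at random. Split these positions according to whether $x$ and $y$ agree, and let $\Delta$ be the smaller part. Then $d-1\le|\Delta|\le k'/2$. A cell distinguishes $x$ from $y$ if it has exactly one position in $\Delta$. Now, $h$ times in succession, choose a position in $\Delta$ whose partner is not yet known and reveal its partner. Each time, the partner lies outside $\Delta$ with conditional probability at least $(k'/2-h+1)/k'\ge1/3$.

In either case the number of distinguishing cells stochastically dominates a binomial variable with parameters $h$ and $1/3$. It is less than $h/6$ with probability at most $e^{-h/18}<1/(qm^2)$. A union bound over $x$, $y$ and $p$ gives the required cells.

Next place each cell independently and uniformly in one of $2T$ bins. The probability that some bin is not a packet is at most $2Tqm^2\exp(-d/(24qT))<1$. So we may assume that all bins are packets. The $T$ smallest bins each contain at most $w=\lfloor\lfloor k/q\rfloor/T\rfloor$ cells, and $w\ge1$ since $k\ge d$. Enlarge each of them to exactly $w$ cells, using cells from the other bins.
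\end{proof}

Fix such a supply of packets and a prime $p\mid q$. A \emph{form} on a packet with cell sums $z_1,\dots,z_w$ is a function
\[
\ell=c_0+c_1z_1+\dots+c_wz_w\pmod p.
\]
Splitting each cell into $p$ equal parts shows that $\ell-c_0$ is the sum of a bundle on the packet. If the coefficients are chosen uniformly at random, then the values $\ell(x)$ for $x\in A^*$ are uniform and pairwise independent.

A product of many forms need not be sharp, but we show that it is a short signed sum of sharp functions. An \emph{$(s,c)$-expansion} of a function $f$ is an identity
\[
f=\sum_i\sigma_ig_i,\qquad\sigma_i=\pm1,\qquad\sum_i\sigma_i=0,
\]
with at most $s$ terms, in which the $g_i$ are sharp, are copies of one another, and are all defined on the same union of at most $c$ packets.

Since the packets have equal size, we can place $p-1$ further copies of $g_1$ on disjoint sets of unused packets. Let $J$ be their sum. Each $g_i$, taken as the member with index $0$, forms a bundle with these copies. We call these bundles the \emph{completion} of the expansion. They all lie on the same set of at most $pc$ packets and have the same moment. Their sums $D_i=g_i+J$ satisfy
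\begin{equation}\label{eq:complete}
f=\sum_i\sigma_iD_i.
\end{equation}

\begin{lemma}\label{lem:product}
Let $u\ge1$ be an integer. A product of at most $u^2$ forms on distinct packets has a $(2^u,(2p)^{2u})$-expansion. Apart from those carrying the forms, the packets used may be chosen arbitrarily, provided that enough are available.
\end{lemma}

\begin{proof}
If $x_0$ is any entry in a packet, then $1=(x_0+1)-x_0$ is a $(2,1)$-expansion of the constant $1$. We use two operations.

First, suppose that $f$ has an $(s,c)$-expansion, whose completion has sums $D_i$ and moment $Y$. Let $\ell$ be a form on another packet, and let $Y_\ell$ be the moment of its bundle. By Lemma~\ref{lem:quad}, the functions
\[
G_i=D_i\ell+Y+Y_\ell
\]
are sharp. They are copies of one another, since an isometry taking $g_1$ to $g_i$, extended by the identity, takes $G_1$ to $G_i$. Also $\sum_i\sigma_iG_i=f\ell$. Hence $f\ell$ has an $(s,pc+1)$-expansion.

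Second, suppose that $f$ and $f'$ have an $(s,c)$-expansion and an $(s',c')$-expansion, completed on disjoint packets. In the same way, the functions
\[
G_{i,j}=D_iD'_j+Y+Y',
\]
with signs $\sigma_i\sigma'_j$, give an $(ss',p(c+c'))$-expansion of $ff'$.

Now divide the forms into at most $u$ groups of size at most $u$. By the first operation, the product of each group has a $(2,2p^u)$-expansion, because $1+p+\dots+p^u\le2p^u$. Combine the groups one at a time by the second operation. The result has at most $2^u$ terms and uses at most $(2p)^{u-1}\cdot2p^u\le(2p)^{2u}$ packets.
\end{proof}

\section{Prescribing the columns}

Call a quantity \emph{small} if it is at most $\exp(c\sqrt{\ln m})$ for a constant $c$ depending only on $q$. Constants and $\ln m$ are small, as are the sum and the product of two small quantities.

\begin{theorem}\label{thm:interp}
There is a small quantity $E$ with the following property. Suppose that we are given at least $E\sqrt m$ disjoint nonempty packets of equal size, and a prime $p\mid q$. Then every function $\psi:A^*\to\F_p$ is the restriction of a sharp function $G$ whose positions lie in these packets. If $q=2$, we may also require that $G(\bar x)=G(x)+e$ for all $x$, for either choice of $e\in\F_2$.
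\end{theorem}

\begin{proof}
We choose two lists of bundles so that the products of their sums span the space $\F_p^{A^*}$ of all functions on $A^*$. Equip this space with the inner product $\langle\mu,f\rangle=\sum_{x\in A^*}\mu(x)f(x)$. Put
\[
u=\Bigl\lceil\sqrt{p\ln(4m)+1}\Bigr\rceil,\qquad S=2^u,\qquad h=\lceil2\sqrt m\rceil.
\]

Each bundle is found by the following experiment. Given $\theta$ with $1/(4m)\le\theta<1$, let $j$ be least such that $\pi=(1-1/p)^j\le\theta$. Then $\theta/2<\pi\le\theta$ and $j\le u^2$. Let $f$ be a product of $j$ independent uniformly random forms on distinct unused packets, and let
\[
X=\{x\in A^*:f(x)\ne0\}.
\]
The events $x\in X$ have probability $\pi$ and are pairwise independent. By Lemma~\ref{lem:product} and \eqref{eq:complete}, every outcome $f$ is a signed sum of at most $S$ bundle sums, using at most $p(2p)^{2u}$ previously unused packets. We fix a suitable outcome and keep just one of these bundles.

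\textbf{Step 1:} We find bundle sums $D_1,\dots,D_r$ whose span $U$ contains a function with any prescribed values on any set of at most $h$ vectors of $A^*$.

This step uses the isolation argument of Valiant and Vazirani \cite{VV}. Call a nonzero $\mu\in\F_p^{A^*}$ \emph{bad} if its support has size at most $h$ and it is orthogonal to all sums chosen so far. Initially at most $(pm)^h$ functions are bad. Suppose that some remain. For some $i$ with $0\le i\le\lceil\log_2m\rceil$, a proportion at least $1/(\log_2m+2)$ of them have support size in $(2^{i-1},2^i]$. Run the experiment with $\theta=2^{-i-1}$.

If $\mu$ has support size $\omega$ in this range, then $1/8<\omega\pi\le1/2$. By pairwise independence, $X$ meets the support in exactly one point with probability at least $\omega\pi(1-\omega\pi)\ge1/16$. In that event $\langle\mu,f\rangle\ne0$. So some outcome $f$ is non-orthogonal to at least $1/16$ of these bad functions. One of its bundle sums is then non-orthogonal to a proportion at least
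\[
\eta=\frac1{16S(\log_2m+2)}
\]
of all bad functions. Keep this bundle and repeat.

After $r\le h\ln(pm)/\eta+1$ rounds, no bad function remains. The restriction of $U$ to any set of at most $h$ vectors then has zero orthogonal complement, as required.

\textbf{Step 2:} We find further bundle sums $D'_1,\dots,D'_{r'}$ such that the products $D_iD'_j$ span $\F_p^{A^*}$.

Let $W$ be the orthogonal complement of the products obtained so far, and suppose that $\nu=\dim W>0$. Choose $I\subseteq A^*$ of size $\nu$ such that restriction maps $W$ onto $\F_p^I$. Run the experiment with $\theta=1/\sqrt m$. Given that $x\in X$, the expected number of other elements of $X$ is at most $\sqrt m$. So by Markov's inequality $|X|\le h$ with conditional probability at least $1/2$. Summing over $x\in I$ shows that some outcome has
\[
|X|\le h\qquad\text{and}\qquad|X\cap I|\ge\frac{\pi\nu}2\ge\frac{\nu}{4\sqrt m}.
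\]

For any function $g$, define a bilinear form on $W\times U$ by
\[
b_g(\mu,v)=\sum_{x\in A^*}\mu(x)v(x)g(x).
\]
By Step 1, $b_f(\mu,v)=0$ for all $v\in U$ if and only if $\mu$ vanishes on $X$. The rank of $b_f$ is therefore the dimension of the restriction of $W$ to $X$, which is at least $|X\cap I|$. Since $b_g$ is linear in $g$ and rank is subadditive, one of the bundle sums $D'$ for $f$ has
\[
\operatorname{rank}b_{D'}\ge\frac{\nu}{4S\sqrt m}.
\]
Keep this bundle. The new orthogonal complement is the left kernel of $b_{D'}$, and so has dimension at most $\nu(1-1/(4S\sqrt m))$. After $r'\le4S\sqrt m\ln m+1$ rounds it is zero.

\textbf{Step 3:} We construct $G$.

Let $Y$ be the sum of the moments of all bundles kept. By Step 2 there are coefficients $c_{ij}$ such that
\[
G=\sum_{i,j}c_{ij}D_iD'_j+Y
\]
agrees with $\psi$ on $A^*$. This function is sharp by Lemma~\ref{lem:quad}.

Suppose that $q=2$. Complementation commutes with every isometry. So for a sharp function $g$, the difference $g(\bar x)-g(x)$ is invariant under its family $K$. It is therefore constant, and the constant is the same for all copies of $g$. Hence every bundle sum is invariant under complementation, and $G(\bar x)-G(x)=Y(\bar x)-Y(x)$ is a constant independent of the $c_{ij}$. If it is not $e$, then before choosing the $c_{ij}$ we add one more bundle, consisting of two single entries in an unused packet. This adds one entry to $Y$ and so changes the constant.

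In all, at most $(r+r')p(2p)^{2u}+1$ packets are used. This is $\sqrt m$ times a small quantity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\gcd(m,q^k)=p_1\cdots p_a$ as a product of primes, so that $a\le\log_2m$. Let $\Gamma=\F_{p_1}\times\dots\times\F_{p_a}$ and $t=\lfloor(1-1/p_0-\eps)k\rfloor$. Since $q^k\mid mn$, the number $n$ is a multiple of $q^k/|\Gamma|$. It remains to satisfy the hypotheses of Lemma~\ref{lem:design}. These are trivial if $a=0$, so let $a\ge1$.

Choose $\psi:A\to\Gamma$ taking each value equally often. If $q=2$, put $e=(1,0,\dots,0)\in\Gamma$ and require also that $\psi(\bar x)=\psi(x)+e$ whenever $x,\bar x\in A$. To arrange this, split $A$ into pairs, including all the complementary pairs, and distribute them equally among the pairs $\{\gamma,\gamma+e\}$.

Put $T_0=a\lceil E\sqrt m\rceil$ and $T=\lceil2T_0/\eps\rceil$. If $C$ is large enough, Lemma~\ref{lem:packets} supplies $T$ packets; replacing $A$ by a copy does not affect the conclusion. Apply Theorem~\ref{thm:interp} to each component of $\psi$, using different packets each time. For $q=2$, prescribe the corresponding component of $e$. This gives sharp functions $g_1,\dots,g_a$ on disjoint sets of positions with $(g_1,\dots,g_a)=\psi$ on all of $A$. So (a) holds. At most $T_0$ of the $T$ packets are used, which leaves $k'\ge(1-\eps/2)k$ positions.

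For (b), let each component $\phi_s:[q]^{k'}\to\F_{p_s}$ be linear, with independent uniform coefficients. Consider a nontrivial linear combination of the components belonging to one prime $p$. Its expected number of nonzero coefficients is $(1-1/p)k'\ge t+\eps k/2$. So it has at most $t$ nonzero coefficients with probability at most $\exp(-\eps^2k/2)$. There are at most $m$ such combinations in all, and $k\ge d$. Thus for large $C$ we can choose $\phi$ so that all of them have more than $t$ nonzero coefficients.

The components for each prime now remain linearly independent when any $t$ positions are deleted. By the Chinese remainder theorem, $\phi$ is surjective on the vectors which vanish in those positions. Hence $\ker\phi$ shows every $t$-tuple equally often in those positions, and (b) holds.
\end{proof}

\section{The cases $t=2$ and $t=3$}

The following lemma comes from the usual linear algebra proof of Rao's bound.

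\begin{lemma}\label{lem:distance}
Let $t\in\{2,3\}$ and $0<\eps<1$. If $m\le(2-\eps)R_t(k)$ and $d=\eps m/(2q^2)-1$ is positive, then every $\OA(m,k,q,t)$ has no repeated vectors and is $d$-separated.
\end{lemma}

\begin{proof}
First let $t=2$, and put $R=R_2(k)$. Consider real functions on the $m$ members of the array. The constants, and the $k$ spaces of mean-zero functions of a single position, are mutually orthogonal. The orthogonal projection $P$ onto their sum has entries
\[
P_{xy}=\frac1m\Bigl(1+\sum_{i=1}^k\bigl(q\mathbf 1_{x_i=y_i}-1\bigr)\Bigr)=\frac{R-q\delta(x,y)}m,
\]
where $\delta$ is Hamming distance. The matrix $I-P$ is positive semidefinite, with diagonal entries $1-R/m$. So any two different members satisfy $|R-q\delta|\le m-R$, that is,
\[
\frac{2R-m}q\le\delta\le\frac mq.
\]
As $2R-m\ge\eps m/2$, they differ in at least $\eps m/(2q)$ positions. If $q=2$, they agree in at least $k-m/2=(2R-m)/2-1\ge\eps m/4-1$ positions.

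Now let $t=3$. Suppose that two members agree in some position. The members with that symbol in that position form an $\OA(m/q,k-1,q,2)$ on the other positions, and $m/q\le(2-\eps)R_2(k-1)$. So the bounds above apply with $m/q$ in place of $m$. Two members which agree nowhere have distance $k\ge m/(2q^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rao}]
Necessity is clear. Conversely, let $A$ be an $\OA(m,k,q,t)$. By Rao's bound $m\ge k$, so $m$ is large. By Lemma~\ref{lem:distance}, Theorem~\ref{thm:main} applies to $A$, with $1/4$ as its parameter $\eps$. The resulting columns have strength $t$, and the rows have strength $\lfloor k/4\rfloor\ge t$.
\end{proof}

For Theorem~\ref{thm:binary} we need two known results. Let $\rho(v)$ be the largest number of mutually orthogonal vectors in $\{1,-1\}^v$.

\begin{theorem}[{\cite[Theorem 1]{You}}]\label{thm:young}
There is an absolute constant $C'$ such that $\rho(v)\ge v-C'v^{3/4}$ for every positive multiple $v$ of $4$.
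\end{theorem}

\begin{theorem}[{\cite[Theorem 10]{RC2}}]\label{thm:powers}
If $5\le M\le N$, $3\le k\le M+N$ and $k\le2^{M-1}$, then there is an array of type $I_k(2^M,2^N,2,3)$.
\end{theorem}

We also recall two standard constructions. Take a $v\times r$ matrix with entries $\pm1$ and $r\ge3$ orthogonal columns, and negate rows so that its first column is constant. Deleting that column gives an $\OA(v,r-1,2,2)$. Stacking the whole matrix on its negative gives an $\OA(2v,r,2,3)$. In both cases the size of the array is $v/r$ times Rao's bound.

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Let the parameters be admissible, with $k$ large. Write $m=2^ab$ and $n=2^{a'}b'$ with $b$ and $b'$ odd. By transposing we may assume that $a\le a'$. Then $a\ge t$ and $a+a'\ge k$.

\textbf{Case I:} $m\le k^{3/2}$.

There is an $\OA(m,k^*,2,t)$ with $k^*\ge k$ and $m\le\frac32R_t(k^*)$. Indeed, if $m\le\frac32R_t(k)$, then admissibility supplies one with $k^*=k$. Otherwise Theorem~\ref{thm:young} and the constructions above supply one with $R_t(k^*)\ge2m/3>R_t(k)$. By Lemma~\ref{lem:distance} this array is $(m/16-1)$-separated. Since $k^*\le m$, it is $(k^*/20)$-separated.

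Keep $k$ of its positions, chosen uniformly at random. A fixed set of at least $k^*/20$ positions retains fewer than $k/40$ with probability at most $e^{-k/800}$. Apply this to the sets on which two vectors differ and the nonempty sets on which two vectors agree. There are at most $m^2\le k^3$ of these, so some choice gives a $(k/40)$-separated $\OA(m,k,2,t)$. As $\sqrt m\le k^{3/4}$, Theorem~\ref{thm:main} applies with $\eps=1/4$ and gives the design.

\textbf{Case II:} $m>k^{3/2}$ and $a\le k/5$.

Repeating a Hadamard matrix of order $4$ shows that $\rho(4b)\ge4$. With Theorem~\ref{thm:young}, this gives $\rho(4b)\ge cb$ for an absolute constant $c>0$. Let $P$ be a $4b\times\rho(4b)$ matrix with entries $\pm1$, orthogonal columns and constant first column. Form its Kronecker product with the Sylvester matrix $((-1)^{x\cdot y})$, where $x,y\in\F_2^{a-t}$. The product has orthogonal columns. The second and third columns of $P$, and the Sylvester columns indexed by unit vectors, give $a-t+2$ columns of the product in which all sign patterns occur equally often.

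The construction above for strength $t$ now gives an orthogonal array of size $m$ with at least $cm/8-1\ge k$ positions. In $a$ of these positions, every element of $[2]^a$ occurs equally often; for $t=3$ we include the first column among them. Keep these $a$ positions and any $k-a$ others.

Apply Lemma~\ref{lem:design}, taking $g_1,\dots,g_a$ to be the entries in these $a$ positions. Since $4a\le k-a$, we may take the components of $\phi$ to be the sums over $a$ disjoint sets of four of the other positions. Then $\ker\phi$ has strength $3$. As $2^{k-a}\mid n$, we obtain the design.

\textbf{Case III:} $a>k/5$.

For large $k$, Theorem~\ref{thm:powers} gives an array of type $I_k(2^a,2^{a'},2,3)$. Repeat it $b$ times vertically and $b'$ times horizontally.
\end{proof}

\section{Limits on prescribed columns}

We first consider the rows. The Bierbrauer--Friedman bound \cite{Bie} states that an $\OA(n,k,q,t)$ satisfies
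\[
n\ge q^k\Bigl(1-\frac{(q-1)k}{q(t+1)}\Bigr).
\]
So if $mn=q^k$, then the row strength $t$ satisfies $t+1\le(1-1/q)k\,m/(m-1)$. Taking $m$ to be a large power of $q$ shows that, for prime $q$, the constant $1-1/p_0$ in Theorem~\ref{thm:main} cannot be increased.

The next two examples concern the hypotheses on the columns.

\begin{example}
Let $q=2$ and $t\in\{2,3\}$. Take the orthogonal array obtained from a large Sylvester matrix as in Section~5, and repeat each vector twice. Its size $m=2R_t(k)$ divides $2^k$. It cannot be a column of a design with $n=2^k/m$, since such a design has no repeated vectors. So the last assertion of Theorem~\ref{thm:rao} is false for $\eps=0$.
\end{example}

\begin{example}
Excluding repeated vectors is not enough. Let $k\ge16$ be a power of $2$, and let $L$ be the first order Reed--Muller code of length $k$. It has $2k$ vectors, strength $3$ and minimum distance $k/2$. With $e_i$ the unit vectors and subscripts taken modulo $k$, put
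\[
A=L+\{e_i,\ e_i+e_{i+1}:i\in[k]\}.
\]
This is a union of $2k$ distinct cosets of $L$. It is therefore an $\OA(4k^2,k,2,3)$ without repeated vectors, and its size divides $2^k$. Every vector of $A$ is at distance $1$ from another vector of $A$. Also, $A$ contains every $e_i$ but not $0$.

Suppose that $[2]^k$ is partitioned into copies of $A$. After applying an isometry, we may assume that $A$ is one of them. The copy containing $0$ must contain some $e_i$, and so it meets $A$, a contradiction.
\end{example}

Finally, we consider the exponent $1/2$ in Theorem~\ref{thm:main}. When $m\mid q^k$, the isometries in our construction generate a group whose orbits are the fibres of $g$. Each orbit thus contains exactly one vector of $A$. No construction with this property can achieve a smaller exponent for $q=2$. The count of subgroups below follows \cite[Theorem 2]{KP}.

\begin{theorem}\label{thm:limit}
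Let $m$ be a sufficiently large power of $2$, and let $k=\lfloor\sqrt m/\log_2m\rfloor$. There is a $(k/4)$-separated set of $m$ vectors in $[2]^k$ which is not a set of orbit representatives for any group of isometries.
\end{theorem}

\begin{proof}
The isometry group has order $2^kk!\le(2k)^k\le2^{\sqrt m/2}$. Each subgroup is generated by at most $\sqrt m/2$ elements, so there are at most $2^{m/4}$ subgroups. Choose $m$ vectors independently and uniformly. Suppose that a subgroup has $m$ orbits, of densities $\pi_1,\dots,\pi_m$. The vectors represent these orbits with probability
\[
m!\,\pi_1\cdots\pi_m\le m!/m^m\le2^{-m/2}.
\]
So the probability that they represent the orbits of some subgroup is at most $2^{-m/4}$. The probability that some two of them have distance outside $[k/4,3k/4]$ is at most $m^2e^{-k/8}$. For large $m$ these two probabilities sum to less than $1$.
\end{proof}

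We do not know whether the exponent $1/2$ can be lowered by partitions that do not arise from a group in this way.

\end{document}
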